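\documentclass[10pt, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cs}[1]{C^{#1}_{sym}}

\title{Simple transmission strategies versus all layered Gaussian schemes on the symmetric interference channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the symmetric rate that message splitting can gain over point-to-point (p2p) codes and time division on the $K$ user SISO Gaussian symmetric interference channel. Bae, Lee and Kang made this comparison for one splitting scheme, that of Etkin, Tse and Wang (ETW), with two or three users and bounded SNR. We treat every scheme that superposes Gaussian codebooks, with arbitrary layers, covariances, decoding sets and time sharing. For all $K$, all SNR and all cross gains, the gain is at most $\frac16\log_2(1+\mathrm{SNR})$ bits per user. It is also at most a factor $4/3$ for $K=2$ and $2-1/(K-1)$ for $K\ge3$. Each factor is best possible, and so is $1/6$ for $K\le4$. For two users both bounds hold against the capacity, and with weak interference and SNR up to 30 dB the whole Gaussian Han--Kobayashi family gains less than half a bit. When the cross gain is at least the direct gain, no layered Gaussian scheme gains anything, for any $K$.
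\end{abstract}

\section{Introduction}
A receiver in an interference channel (IC) may treat interference as noise (IAN), decode it, or decode part of it. The first two options work with p2p codes~\cite{BaGaTs11}. The third requires message splitting, as in the scheme of Han and Kobayashi (HK)~\cite{HaKo81}. Etkin, Tse and Wang showed that one fixed split, the ETW scheme, is within one bit of the two user Gaussian capacity~\cite{EtTsWa08}.

Bae, Lee and Kang~\cite{BaLeKa12} asked whether splitting is worth its cost. Their ``p2p scheme'' is the best of IAN, joint decoding and time division (TDMA). On the two user symmetric IC with weak interference, they proved that it beats the ETW scheme up to 20 dB and trails it by less than half a bit up to 30 dB (their exact thresholds lie somewhat higher). For three users they compared approximations of the two rates, for SNR below about $69.5$. They left the comparison for strong interference with $K\ge3$ open. These results concern a single competitor, so they do not determine how much a better split can gain.

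For two users, better splits were studied in~\cite{Sa04,MeMaJi10,CoNa13,HaKh16}. In particular, Mehanna, Marcos and Jindal~\cite{MeMaJi10} optimized symmetric and one-sided splits and examined time sharing numerically. Nam~\cite{Nam15a} sharpened the outer bounds for moderate interference and used them to argue that TDMA loses little there. Gaussian HK coding does not always achieve capacity~\cite{Wy26}, so we keep statements about the two apart.

For $K\ge3$, structured codes can align interference~\cite{JaVi10,OrErNa14}, and finite SNR capacity bounds are given in~\cite{Nam15b}. The work closest to ours is that of Gholami Davoodi and Jafar~\cite{DaJa17}. They showed that one common and one private layer achieve the generalized degrees of freedom (GDOF) when the transmitters know the channel to finite precision. This determines rates up to $o(\log \mathrm{SNR})$ and gives no bound at a fixed SNR.

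In this paper, we replace the ETW scheme by the class of all layered Gaussian (LG) schemes, defined in Section~\ref{sec:k}. Let $P$ be the SNR, and let $\Cs{LG}$ be the best symmetric rate in this class. Our main result, Theorem~\ref{thm:main}, states that on the symmetric IC with any $K\ge2$, any $P$ and any cross gain,
\begin{equation}\label{eq:main}
\Cs{LG}\le\min\Big\{\Cs{p2p}+\frac16\log(1+P),\ \rho_K\Cs{p2p}\Big\},\qquad
\rho_K=\begin{cases}4/3,&K=2,\\ 2-\frac1{K-1},&K\ge3.\end{cases}
\end{equation}
The factor $\rho_K$ is optimal for each $K$, and $1/6$ is optimal for $K=2,3,4$. The main tool is a finite SNR converse for LG schemes. It gives $\Cs{LG}$ exactly when the cross gain is at least the direct gain, and to within $\frac{\log K}{K-1}$ bits otherwise. For $K\ge3$ we make no claim about capacity, for which \eqref{eq:main} is false. In the weak interference regime, we also extend the 30 dB statement of~\cite{BaLeKa12} to all two user Gaussian HK schemes, and the 20 dB statement to three users with exact rates.

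Section~\ref{sec:two} treats two users, Section~\ref{sec:k} treats $K$ users, and Section~\ref{sec:con} concludes. Throughout, $\log$ has base 2.

\section{Two user symmetric Gaussian IC}\label{sec:two}
\subsection{The p2p scheme and the Gaussian HK family}
The channel is
\begin{equation}\label{eq:ch}
Y_k=\sqrt P X_k+\sqrt{aP}\sum_{j\ne k}X_j+Z_k,\qquad k=1,\dots,K,
\end{equation}
where $a,P>0$, the inputs have average power at most one, and $Z_k\sim\mathcal{CN}(0,1)$. The symmetric rate of a family of schemes is the supremum of $\min_kR_k$ over the family, and $C_{sym}$ is the symmetric capacity. We write
\[
t=1/a,\qquad n=1+(K-1)aP,\qquad A=n+P,\qquad \sigma=P/n .
\]
The p2p scheme of~\cite{BaLeKa12} has symmetric rate $\Cs{p2p}=\max\{\Cs{IAN},\Cs{TDMA},\Cs{JD}\}$, where
\[
\Cs{IAN}=\log(1+\sigma),\quad \Cs{TDMA}=\frac1K\log(1+KP),\quad \Cs{JD}=\min\Big\{\log(1+P),\frac1K\log A\Big\}.
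\]
For $a\le1$ the last term can be dropped, since $A\le1+KP$. In this section $K=2$, and the weak interference regime is given by $a\le1$ and $a(1+aP)>1$.

A Gaussian HK scheme has a finite time sharing variable $Q$. User $i$ sends total power $p_i(Q)$, normalized so that $\E p_i\le P$, of which $u_i(Q)$ is private. Put $v_i=1/(1+au_i)\in(0,1]$. For $\{i,j\}=\{1,2\}$, the private and common rates satisfy, among other constraints~\cite{HaKo81},
\begin{subequations}
\begin{align}
R_{ip}+R_{ic}+R_{jc}&\le\E\log[(1+p_i+ap_j)v_j],\label{eq:hka}\\
R_{ip}&\le\E\log[(1+u_i+au_j)v_j],\label{eq:hkb}\\
R_{ip}+R_{jc}&\le\E\log[(1+u_i+ap_j)v_j].\label{eq:hkc}
\end{align}
\end{subequations}
Let $\Cs{HK}$ be the symmetric rate of this family, and let $R=\min\{R_1,R_2\}$. Note that $u_iv_i=t(1-v_i)$. Adding \eqref{eq:hka} and \eqref{eq:hkb} for both $i$ and applying Jensen's inequality gives
\begin{equation}\label{eq:I}
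4R\le2\log(tA)+\E\log\Phi,\qquad \Phi=[av_2+v_1(1-v_2)][av_1+v_2(1-v_1)].
\end{equation}
Adding \eqref{eq:hkc} for both $i$ gives
\begin{equation}\label{eq:II}
2R\le\sum_{i=1}^2\E\log\big[(1+ap_j)v_i+t(1-v_i)\big].
\end{equation}

\subsection{Comparison with the capacity and with the HK family}
We begin with two bounds that hold at every SNR.

\begin{theorem}\label{thm:cap}
For $K=2$ and all $a,P>0$,
\[
C_{sym}\le\tfrac43\Cs{p2p}\qquad\text{and}\qquad C_{sym}\le\Cs{p2p}+\tfrac16\log(1+P).
\]
\end{theorem}
\begin{proof}
For $a\ge1$ we have $C_{sym}=\Cs{JD}$~\cite{HaKo81,Sato81}. For $a<1$, the outer bounds of~\cite{Kr04,EtTsWa08} state that $C_{sym}\le\log\min\{E_1,E_2\}$, where
\[
E_1=\sqrt{(1+P)(1+\sigma)},\qquad E_2=n+\sigma=\sigma+P/\sigma .
\]

The first claim follows from $\min\{E_1,E_2\}^3\le\max\{(1+2P)^2,(1+\sigma)^4\}$, which we check in three cases.
\begin{enumerate}
\item If $\sigma\ge n$, then $E_2^3\le8\sigma^3\le(1+\sigma)^4$, because $(1+\sigma)^4\ge\frac{256}{27}\sigma^3$ by the AM--GM inequality.
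\item If $P\le1$, then $E_1^3\le(1+P)^3\le(1+2P)^2$.
\item If $\sigma<n$ and $P>1$, then $\sigma^2<P$. Convexity of $n+P/n$ on $[1,1+P]$ gives $E_2\le1+P+\frac P{1+P}$. Hence
\[
E_1^2E_2=(1+P)(E_2+P+\sigma^2)\le1+5P+3P^2\le(1+2P)^2 .
\]
\end{enumerate}

For the second claim, put $m=(1+P)^{1/3}$ and $s=1+\sigma$. We need $\min\{E_1,E_2\}^2\le m\max\{s^2,2m^3-1\}$. Since $E_1^2=m^3s$, this holds unless $2m-m^{-2}<s<m^2$. In that case
\[
m^4-2m^3+1=(m-1)(m^3-m^2-m-1)>0.
\]
The cubic factor increases for $m\ge1$ and is negative at $1.8$, so $m>1.8$. Let $\sigma_+=m^2-1$ and $\sigma_-=P/\sigma_+=m+\frac1{m+1}$. Then $\sigma_-<m+0.36<2m-1-m^{-2}<\sigma<\sigma_+$, so convexity gives $E_2\le\sigma_++\sigma_-<m^2+m-0.64$. Finally,
\[
m(2m^3-1)-(m^2+m-0.64)^2=(m^4-2m^3+1)+0.28(m^2+m)-1.4096>0,
\]
because $0.28(m^2+m)>1.4112$.
\end{proof}

At 30 dB the additive bound is $1.66$ bits. Against the HK family we can do much better, using the following estimates.

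\begin{lemma}\label{lem:phi}
Let $a\le1$, $v_1,v_2\in(0,1]$ and $v=\sqrt{v_1v_2}$.
\begin{enumerate}
\item[(i)] $\Phi\le\max\{(1+a)^4/16,\,a\}$.
\item[(ii)] If $a\le0.08$, then $\Phi\max\{v,0.6\}\le0.0375(1+a)^4$.
\item[(iii)] If $0\le\tau\le0.22$ and $y\ge0$, then $yv_i+\tau(1-v_i)\le\max\{\sqrt{v_i},0.6\}\,e^{y-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $s=v_1+v_2$ we have $\Phi=as^2-(1+a)v^2s+(1-a)^2v^2+v^4$. This is convex in $s\in[2v,1+v^2]$, so
\[
\Phi\le\max\{v^2(1+a-v)^2,\ a(1-(1-a)v^2)\}.
\]
(The endpoints are the symmetric and one-sided splits of~\cite{MeMaJi10}.) This proves (i). It also proves (ii) for $v\le0.6$, since $16a\le1+4a\le(1+a)^4$. For $v>0.6$, use
\[
v^3(1+a-v)^2\le\tfrac{108}{3125}(1+a)^5\le0.0375(1+a)^4,\qquad v(1-0.92v^2)\le0.6 .
\]

In (iii), if $y\le\tau$, the left side is at most $0.22<0.6/e$. If $y>\tau$, it increases with $v_i$, so we may assume $N=1/v_i\le1/0.36$. The left side equals $v_i(y+\tau(N-1))\le v_ie^{y-1}e^{\tau(N-1)}$. Moreover $0.22(N-1)\le\frac12\ln N$ on $[1,1/0.36]$, by concavity and the endpoint values.
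\end{proof}

\begin{theorem}\label{thm:30}
For $K=2$, in the weak interference regime with $P\le1000$,
\[
\Cs{p2p}>\Cs{HK}-0.5 .
\]
\end{theorem}
\begin{proof}
It suffices to bound $2^{2R}$ by a number that is less than $2+4P$ and does not depend on the scheme. Put $z=an$. The regime condition is $z>1$, or equivalently $P>t(t-1)$.

\emph{1) $a\ge0.08$.} By \eqref{eq:I} and Lemma~\ref{lem:phi}(i),
\[
2^{2R}\le\gamma A=\gamma+(1+a)\gamma P,\qquad \gamma=\max\{(1+a)^2/(4a),\,a^{-1/2}\}.
\]
If $a\ge\frac14$, then $\gamma\le2$ and $A\le1+2P$, and at least one inequality is strict. On $(0,\frac14]$, both $\gamma$ and $(1+a)\gamma$ decrease. Thus for $a\in[0.1,0.25]$ the bound is at most $3.17+3.48P$, with $P>12$. For $a\in[0.08,0.1]$ it is at most $3.65+3.94P$, with $P>90$. Both are less than $2+4P$.

\emph{2) $a<0.08$ and $z\le3.9$.} Let $D=t\max\{z,e\}$. Each bracket in \eqref{eq:II} is at most $\max\{1+ap_j,t\}\le De^{(1+ap_j)/D-1}$. Therefore $2^R\le De^{n/D-1}$, which means
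\[
2^{2R}\le t^2e^{2z/e}\quad(1<z\le e),\qquad 2^{2R}\le t^2z^2\quad(e\le z\le3.9).
\]
On the other hand, $2+4P=2+4t(zt-1)>t^2(4z-0.32)$. The convex functions $e^{2z/e}$ and $z^2$ lie below $4z-0.32$ at the endpoints of their intervals, and hence throughout.

\emph{3) $a<0.08$ and $z>3.9$.} Let $D=t\max\{z,1/0.22\}$ and $D'=De^{n/D-1}$. Apply Lemma~\ref{lem:phi}(iii) to \eqref{eq:II} with $\tau=t/D$ and $y=(1+ap_j)/D$. The product of the two factors $\max\{\sqrt{v_i},0.6\}$ is at most $\max\{v,0.6\}$, so
\[
2R\le2\log D'+\E\log\max\{v,0.6\}.
\]
Adding \eqref{eq:I} and using Lemma~\ref{lem:phi}(ii), we get $2^{6R}\le0.05102\,(tAD')^2$.

Now $D'/n=\theta e^{1/\theta-1}$ with $1\le\theta=D/n<1.166$, so $D'\le1.012n$. Also $aP=zt-1>47.75$, and hence $P>596$. Thus $tn\le1.021P$ and $A\le1.082P$. For $P\le1000$ we conclude that
\[
2^{6R}\le0.05102\,(1.012\cdot1.021\cdot1.082)^2P^4<0.064P^4\le64P^3<(2+4P)^3 .\qedhere
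\]
\end{proof}

The constant $0.5$ cannot be lowered to $0.42$. At $P=1000$ and $a=0.08$, private power $u=5.5$ achieves more than $5.908$ bits by Lemma~\ref{lem:two} below, whereas $\Cs{p2p}<5.484$. Nor does the 20 dB statement of~\cite{BaLeKa12} extend to the HK family, as the plots in~\cite{MeMaJi10} already indicate. At $P=100$ and $a=0.2$, the choice $u=3.2$ achieves more than $3.88$ bits, whereas $\Cs{p2p}<3.83$.

\section{$K$ user symmetric Gaussian IC}\label{sec:k}
\subsection{Layered Gaussian schemes}
Consider \eqref{eq:ch} with any $K\ge2$, and write $[K]=\{1,\dots,K\}$. With more than two users, a layer may be decoded by some unintended receivers and ignored by others. We allow all such choices. An \emph{LG scheme} consists of the following.
\begin{itemize}
\item A finite set of layers $L$, partitioned into $L_1,\dots,L_K$. Layer $\ell$ carries an independent message of rate $r_\ell\ge0$ in its own Gaussian random codebook. User $k$ sends the sum of the layers in $L_k$.
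\item A block of $d$ real dimensions ($d/2$ channel uses), a finite time sharing variable $Q$, and $d\times d$ covariance matrices $\Sigma_\ell(Q)\succeq0$, measured at the intended receiver relative to the noise.
\item For each receiver $k$, a set $M_k\subseteq L\setminus L_k$ of layers treated as noise. The other layers are decoded jointly.
\end{itemize}
For $U\subseteq L$, let $r(U)=\sum_{\ell\in U}r_\ell$ and $\Sigma(U)=\sum_{\ell\in U}\Sigma_\ell$, and define
\[
S_k(U)=\Sigma(U\cap L_k)+a\Sigma(U\setminus L_k),\qquad \Lambda(G)=\frac1d\,\E\log\det(I+G).
\]
User $k$ has rate $R_k=r(L_k)$. The scheme must satisfy $\frac1d\E\operatorname{tr}\Sigma(L_k)\le P$ and the multiple access constraints
\begin{equation}\label{eq:mac}
r(B)\le\Lambda(S_k(B\cup M_k))-\Lambda(S_k(M_k)),\qquad B\subseteq L\setminus M_k,\quad k\in[K].
\end{equation}
Such rates lie in the capacity region. Let $\Cs{LG}$ be the symmetric rate of this class. The class contains IAN, TDMA and the Gaussian HK schemes, as well as power control, improper signaling and precoding across symbols. Nonunique decoding adds nothing to it, as we check after Lemma~\ref{lem:key}.

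We use three standard facts on positive semidefinite arguments. The function $\Lambda$ is increasing and concave. It satisfies $\Lambda(G)\le\log(1+\frac1d\E\operatorname{tr}G)$. Finally,
\begin{equation}\label{eq:dim}
\Lambda(G'+H)-\Lambda(G')\le\Lambda(G+H)-\Lambda(G)\qquad\text{whenever }G\preceq G'.
\end{equation}

Our lower bounds need only the usual two layer scheme.

\begin{lemma}\label{lem:two}
Let $a\le1$, $0\le u\le P$ and $N=1+(K-1)au$. Then $\Cs{LG}\ge R(u)$, where
\[
R(u)=\min\bigg\{\frac{\log\frac AN+(K-1)\log(1+\frac uN)}{K},\ \frac{\log\frac{n+u}N+(K-2)\log(1+\frac uN)}{K-1}\bigg\}.
\]
\end{lemma}
\begin{proof}
Each user sends a private layer of power $u$ and rate $\log(1+u/N)$. It also sends a layer of power $P-u$ that all receivers decode, at rate
\[
r_c=\min\Big\{\frac1K\log\frac A{N+u},\ \frac1{K-1}\log\Big(1+\frac{(K-1)a(P-u)}{N+u}\Big)\Big\}.
\]
The two rates add up to $R(u)$. Consider $j$ common layers with total received power $s\ge ja(P-u)$. Then $jr_c\le\log(1+\frac s{N+u})$, by the first term if $j=K$, and by the second term and concavity if $j<K$. This implies \eqref{eq:mac} both with and without the private layer.
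\end{proof}

For $a\le1$, the ETW scheme has rate $\Cs{ETW}=R(\min\{P,t\})$~\cite{EtTsWa08,BaLeKa12}.

\subsection{Characterization of the symmetric rate}
Fix an LG scheme. For $J\subseteq[K]$, let $L_J=\bigcup_{j\in J}L_j$ and
\begin{equation}\label{eq:F}
F(J)=\min_{U\subseteq L_J}\big\{r(L_J\setminus U)+\Lambda(a\Sigma(U))\big\}.
\end{equation}
This measures what a receiver learns when it hears only the users in $J$, all through cross links. Minima of this form describe randomly coded interference in~\cite{BaGaKi15}, and submodularity is used to find decodable sets in~\cite{MoKh11}. Let $\varphi(j)$ be the average of $F(J)$ over all $J$ of size $j$.

\begin{lemma}\label{lem:key}
The function $F$ is submodular, $\varphi$ is concave on $\{0,\dots,K\}$, and $\varphi(0)=0$. Moreover, for all $k$ and all $U\subseteq L$,
\begin{equation}\label{eq:key}
R_k+F([K]\setminus\{k\})\le r(L\setminus U)+\Lambda(S_k(U)).
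\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:dim}, $U\mapsto\Lambda(a\Sigma(U))-r(U)$ is submodular, while $J\mapsto r(L_J)$ is additive. If $U$ and $U'$ attain $F(J)$ and $F(J')$, then $U\cup U'$ and $U\cap U'$ are admissible for $J\cup J'$ and $J\cap J'$. Hence $F(J\cup J')+F(J\cap J')\le F(J)+F(J')$. Average this over pairs with $|J|=|J'|=j$ and $|J\cap J'|=j-1$, as in Han's inequality~\cite{Han78}. The result is $\varphi(j+1)+\varphi(j-1)\le2\varphi(j)$. Clearly $F(\emptyset)=0$.

For \eqref{eq:key}, let $V=U\cap M_k$ and $B=U\setminus M_k$. Since $V$ avoids $L_k$, we have $S_k(V)=a\Sigma(V)$, and \eqref{eq:F} gives
\[
R_k+F([K]\setminus\{k\})\le r(L\setminus U)+r(B)+\Lambda(S_k(V)).
\]
By \eqref{eq:mac} and \eqref{eq:dim}, $r(B)\le\Lambda(S_k(U))-\Lambda(S_k(V))$.
\end{proof}

Nonunique decoding imposes \eqref{eq:mac} only for sets $B$ that meet $L_k$. Inequality \eqref{eq:key} still holds in that case, since for $U\cap L_k=\emptyset$ it follows directly from \eqref{eq:F}. If we replace $M_k$ by a set attaining $F([K]\setminus\{k\})$, then \eqref{eq:key} with $U=B\cup M_k$ gives all of \eqref{eq:mac}. So the class is unchanged, in agreement with~\cite{BaGaKi15}.

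The lemma settles the strong interference comparison raised in~\cite{BaLeKa12}.

\begin{theorem}\label{thm:strong}
For $K\ge2$, $P>0$ and $a\ge1$, we have $\Cs{LG}=\Cs{p2p}=\Cs{JD}$.
\end{theorem}
\begin{proof}
Here $S_k(U)\preceq a\Sigma(U)$, so \eqref{eq:key} gives $R_k\le F([K])-F([K]\setminus\{k\})$. By submodularity, $R_k\le F(J)-F(J\setminus\{k\})$ whenever $k\in J$. Hence $F(J)\ge\sum_{j\in J}R_j$ for every $J$. Now \eqref{eq:key} with $U=L$ yields $\sum_jR_j\le\log A$. Also $R_k\le\log(1+P)$ by \eqref{eq:mac} and \eqref{eq:dim}. Thus $\Cs{LG}\le\Cs{JD}$.

Conversely, give each user one layer of power $P$ and rate $\Cs{JD}$, decoded everywhere. Any $j\ge1$ layers arrive with power at least $P+(j-1)aP$. The function $\log(1+P+(j-1)aP)-j\Cs{JD}$ is concave in $j$ and nonnegative at $j=1$ and $j=K$. So \eqref{eq:mac} holds and $\Cs{LG}=\Cs{JD}$. Since IAN and TDMA are LG schemes, this is also $\Cs{p2p}$.
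\end{proof}

For $a\le1$, put
\[
x=aP,\qquad \zeta=\frac{P-x}{1+Kx},\qquad w=\frac{P-x}{1+x}.
\]

\begin{theorem}\label{thm:ub}
For $K\ge2$, $P>0$ and $a\le1$, we have $\Cs{LG}\le\min\{\bar C_1,\bar C_2\}$, where
\[
\bar C_1=\frac{\log A+(K-1)\log(1+\zeta)}K,\qquad \bar C_2=\frac{\log(n+w)+(K-2)\log(1+\zeta)}{K-1}.
\]
\end{theorem}
\begin{proof}
Let $\bar R=\frac1K\sum_kR_k$. We prove the following three inequalities, each by choosing $U$ in \eqref{eq:key} and averaging over $k$:
\begin{subequations}
\begin{align}
\bar R+\varphi(K-1)&\le\varphi(0)+\log A,\label{eq:b0}\\
\bar R+\varphi(K-1)&\le\varphi(1)+\log(n+w),\label{eq:b1}\\
\bar R+\varphi(K-1)&\le\varphi(K)+\log(1+\zeta).\label{eq:bK}
\end{align}
\end{subequations}
The choice $U=L$ gives \eqref{eq:b0}.

For \eqref{eq:b1}, let $W\subseteq L_k$ attain $F(\{k\})$, and take $U=W\cup(L\setminus L_k)$. With $\Gamma=\Sigma(W)$ and $H=a\Sigma(L\setminus L_k)$, the right side of \eqref{eq:key} equals $F(\{k\})+\Lambda(\Gamma+H)-\Lambda(a\Gamma)$. Let $G=(1-a)\Gamma(I+a\Gamma)^{-1}$. Then $0\preceq G\preceq\Gamma$ and $\Lambda(G)=\Lambda(\Gamma)-\Lambda(a\Gamma)$. By \eqref{eq:dim},
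\[
\Lambda(\Gamma+H)-\Lambda(a\Gamma)\le\Lambda(G+H).
\]
Jensen's inequality, applied to the eigenvalues of $\Gamma$, gives $\frac1d\E\operatorname{tr}G\le w$. Also $\frac1d\E\operatorname{tr}H\le n-1$. Hence $\Lambda(G+H)\le\log(n+w)$.

For \eqref{eq:bK}, let $U$ attain $F([K])$, and now put $\Gamma=\Sigma(U)$. The right side of \eqref{eq:key} equals $F([K])+\Lambda(S_k(U))-\Lambda(a\Gamma)$. The average of $S_k(U)$ over $k$ is $b\Gamma$, where $b=\frac{1+(K-1)a}K\ge a$. The function $s\mapsto\log\frac{1+bs}{1+as}$ is nondecreasing and concave for $s\ge0$, and $\frac1d\E\operatorname{tr}\Gamma\le KP$. Therefore
\[
\frac1K\sum_k\Lambda(S_k(U))-\Lambda(a\Gamma)\le\Lambda(b\Gamma)-\Lambda(a\Gamma)\le\log\frac{1+bKP}{1+aKP}=\log(1+\zeta).
\]

Finally, concavity of $\varphi$ gives
\[
\varphi(K-1)\ge\frac{\varphi(0)+(K-1)\varphi(K)}K,\qquad \varphi(K-1)\ge\frac{\varphi(1)+(K-2)\varphi(K)}{K-1}.
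\]
Combining \eqref{eq:b0} and \eqref{eq:bK} with the first pair of weights yields $\bar R\le\bar C_1$. Combining \eqref{eq:b1} and \eqref{eq:bK} with the second pair yields $\bar R\le\bar C_2$.
\end{proof}

The same weights occur in the GDOF curve of~\cite{DaJa17}, and \eqref{eq:b1} plays the role of the genie bound of~\cite{EtTsWa08}. The bounds are nearly attained.

\begin{corollary}\label{cor:etw}
For $K\ge2$, $P>0$ and $a\le1$,
\[
\Cs{ETW}\le\Cs{LG}\le\Cs{ETW}+\frac{\log K}{K-1}.
\]
\end{corollary}
\begin{proof}
For $u=\min\{P,t\}$ we have $N\le K$, $u/N\ge\zeta$ and $u\ge w$. Compare Lemma~\ref{lem:two} with Theorem~\ref{thm:ub} term by term.
\end{proof}

\subsection{Comparison with the p2p scheme}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\rho_2=4/3$ and $\rho_K=2-1/(K-1)$ for $K\ge3$. For all $K\ge2$ and $a,P>0$,
\[
\Cs{LG}\le\rho_K\Cs{p2p}\qquad\text{and}\qquad \Cs{LG}\le\Cs{p2p}+\tfrac16\log(1+P).
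\]
\end{theorem}
\begin{proof}
By Theorems~\ref{thm:cap} and~\ref{thm:strong}, we may assume $K\ge3$ and $a<1$. The definitions give
\begin{equation}\label{eq:id}
A=(1+Kx)(1+\zeta),\qquad 1+KP=(1+Kx)(1+K\zeta)=A+(K-1)(1+x)w .
\end{equation}
Let $\Pi=(n+w)(1+\zeta)=A+(w-x)(1+\zeta)$. Since $\zeta\le\sigma$, the bound $\bar C_2$ implies
\begin{equation}\label{eq:Pi}
(K-1)\Cs{LG}\le\log\Pi+(K-3)\Cs{IAN}.
\end{equation}

\emph{1) The ratio.} By \eqref{eq:Pi}, it suffices to show $\log\Pi\le K\Cs{p2p}$. If $1+\zeta\le(K-1)(1+x)$, then \eqref{eq:id} gives $\Pi\le1+KP$, so $\log\Pi\le K\Cs{TDMA}$. Otherwise $\sigma\ge\zeta>n+K-3\ge n\ge1$. Since $w\le\sigma n/(1+x)\le(K-1)\sigma$, we get
\[
n+w\le\sigma^2+(K-1)\sigma\le(1+\sigma)^{K-1}.
\]
Hence $\log\Pi\le K\Cs{IAN}$.

\emph{2) The difference.} The claim does not depend on the unit, so we measure rates in nats here. Let $\delta=\Cs{LG}-\Cs{p2p}$. By Theorem~\ref{thm:ub} and \eqref{eq:id}, $\delta\le\min\{f,h\}$, where
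\begin{align*}
f&=\bar C_1-\Cs{IAN}=\ln(1+(K-1)x)-\tfrac{K-1}K\ln(1+Kx),\\
h&=\bar C_1-\Cs{TDMA}=\ln(1+\zeta)-\tfrac1K\ln(1+K\zeta).
\end{align*}
Put $\kappa=\frac{1+K\zeta}{1+\zeta}\ge1$, so that
\begin{equation}\label{eq:split}
\ln(1+P)=\ln(1+\zeta)+\ln(1+\kappa x).
\end{equation}
We need three estimates:
\begin{equation}\label{eq:three}
h\le\Big(1-\frac1\kappa\Big)\ln(1+\zeta),\qquad 3f\le\ln(1+x),\qquad mf\le\ln\Big(1+\frac{mx}e\Big)\quad(0<m\le K).
\end{equation}
The first follows from $h=\int_0^\zeta\big(1-\frac{1+s}{1+Ks}\big)\frac{ds}{1+s}$, since the factor in parentheses increases with $s$.

For $K=3$, the second is the inequality $(1+2x)^3\le(1+3x)^2(1+x)$. For $K\ge4$, note that $f(0)=0$ and $f'(x)=\frac{(K-1)x}{n(1+Kx)}$. The condition $3f'\le\frac1{1+x}$ reads $1-(K-2)x+(K-1)(K-3)x^2\ge0$. It holds because the discriminant is $4-3(K-2)^2<0$.

For the third, let $y=x/(1+Kx)$. Then
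\[
\frac{d}{dx}e^{Kf}=K(K-1)y(1-y)^{K-1}\le K(1-1/K)^K\le K/e .
\]
Hence $e^{mf}\le(1+Kx/e)^{m/K}\le1+mx/e$.

Since $4/e<3/2$ and $5/e<2$, \eqref{eq:split} and \eqref{eq:three} give
\[
\ln(1+P)\ge\begin{cases}3h+3f,&\kappa\le3/2,\\ 2h+4f,&3/2<\kappa\le2,\ K\ge4,\\ h+5f,&\kappa>2,\ K\ge5.\end{cases}
\]
In each of these cases $\ln(1+P)\ge6\delta$.

Two cases remain: $K=3$ with $\kappa>3/2$, and $K=4$ with $\kappa>2$. They mean $\zeta>1/3$ and $\zeta>1/2$, respectively. In both, $(K-1)x<P$, and so $A<1+2P$. If $w\ge x$, then $1+P=(1+x)(1+w)\ge(1+x)^2$, and $\ln(1+P)\ge6f\ge6\delta$. If $w<x$, then
\[
\Pi<A<1+2P\le(1+KP)^{2/K}(1+P)^{(K-1)/6}.
\]
The last step is $(1+2P)^3\le(1+3P)^2(1+P)$ for $K=3$, and $(1+2P)^2\le(1+4P)(1+P)$ for $K=4$. Now \eqref{eq:Pi} gives
\[
(K-1)\Cs{LG}\le2\Cs{TDMA}+(K-3)\Cs{IAN}+\tfrac{K-1}6\ln(1+P),
\]
which completes the proof.
\end{proof}

The next theorem shows that the constants are optimal.

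\begin{theorem}\label{thm:sharp}
For every $K\ge2$, $\sup_{a,P}\Cs{LG}/\Cs{p2p}=\rho_K$. For $K\in\{2,3,4\}$, the coefficient $1/6$ in Theorem~\ref{thm:main} cannot be reduced. For every fixed $P>0$,
\[
\lim_{K\to\infty}\ \sup_a\ \Cs{LG}/\Cs{p2p}=2 .
\]
\end{theorem}
\begin{proof}
Fix $K$, let $m=\max\{K,3\}$, and take $a=P^{-1/m}$ and $u=t$. As $P\to\infty$, we have $\Cs{p2p}=\frac1K\log P+O(1)$, while
\[
R(u)=\min\Big\{\frac{m+K-1}{mK},\frac{m+K-3}{m(K-1)}\Big\}\log P+O(1)=\frac{\rho_K}K\log P+O(1).
\]
This proves the first two claims, since $(\rho_K-1)/K=1/6$ for $K=2,3,4$.

Now fix $P$, and for large $K$ take $a=1/\ln K$ and $u=(\ln K)^2/K$. Then $N\sim\ln K$. Each of $K\log(1+u/N)$, $\log(A/N)$ and $\log((n+u)/N)$ is asymptotic to $\log K$, so $KR(u)\sim2\log K$. Meanwhile $K\Cs{TDMA}\sim\log K$ and $K\Cs{IAN}\le\frac{K\log e}{(K-1)a}\sim\log K$. The matching upper bound is $\rho_K<2$.
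\end{proof}

Theorem~\ref{thm:main} does not extend to the capacity when $K\ge3$. With $aP=P^\alpha$ and $2/3\le\alpha<1$, signal level alignment achieves $1-\alpha/2$ GDOF per user~\cite{JaVi10}. At $\alpha=1-1/K$ this is $(K+1)/2$ times the GDOF of the p2p scheme, which violates both bounds.

Finally, we return to the ETW scheme and ask whether the 20 dB statement of~\cite{BaLeKa12} holds with more users. For $K$ users, that paper defines the weak interference regime by $a<1$ and $A^{K-1}\le n^K$.

\begin{theorem}\label{thm:three}
For $K=3$, in the weak interference regime with $P\le120$, we have $\Cs{p2p}>\Cs{ETW}$. For $K=4$ and $P=100$, this inequality fails at a point of the weak interference regime.
\end{theorem}
\begin{proof}
Let $K=3$. If $P\le t$, then $\Cs{ETW}=\log(A/n)\le\frac13\log A<\Cs{TDMA}$. Suppose $P>t$. By the formula for $R(t)$, we have $\Cs{ETW}<\Cs{TDMA}$ as soon as
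\[
(3+t)^2(1+P+2P/t)<27(1+3P)\quad\text{or}\quad g(t):=(3+t)(1+t+2P/t)<9(1+3P)^{2/3}.
\]

\emph{1) $1<t\le4$.} Both sides of the first inequality are affine in $P$. The slopes satisfy $(3+t)^2(1+2/t)<81$, and at $P=t$ the inequality reads $(3+t)^3<27(1+3t)$. Both facts hold at $t=1$ and $t=4$, and hence in between by convexity.

\emph{2) $t>4$.} Define $m>1$ by $m^3-m^2=P$. The regime condition is $n\ge m^2$, that is, $t\le t_0=2m^2/(m+1)$. Since $g$ is convex, it suffices to prove the second inequality at $4$ and at $t_0$.

We have $g(4)=35+3.5P$. This is less than $9(1+3P)^{2/3}$ at $P=4$ ($49<49.7$) and at $P=120$ ($455<456.2$), and hence in between by concavity.

Next, $t_0>4$ and $P\le120$ give $2.7<m<5.3$, so $t_0<2m-1.4$. Therefore
\[
g(t_0)=(3+t_0)(m^2+t_0)<(2m+1.6)(m^2+2m-1.4)<m^2(2m+5.6).
\]
Also $9(1+3P)^{2/3}>18.72\,m^2(1-1/m)^{2/3}$. The concave function $18.72(1-1/m)^{2/3}$ exceeds $2m+5.6$ at $m=2.7$ ($13.7>11$) and at $m=5.3$ ($16.28>16.2$). This proves the first claim.

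For $K=4$, take $P=100$ and $a=2/15$. Then $n=41$, $A=141$ and $141^3<41^4$, so the interference is weak. Here $\Cs{ETW}>2.21$, while $\Cs{p2p}=\frac14\log401<2.17$.
\end{proof}

\section{Concluding remarks}\label{sec:con}
We compared the p2p scheme with all layered Gaussian schemes on the symmetric IC, for every number of users and every SNR. When $a\ge1$, message splitting gains nothing in symmetric rate. When $a<1$, the worst case factor is exactly $\rho_K$, and the ETW scheme is within $\frac{\log K}{K-1}$ bits of the best layered scheme. The observation of~\cite{BaLeKa12} that the ETW scheme does not help under weak interference up to 20 dB holds for three users but fails for four. With many users, suitable splitting nearly doubles the p2p rate at any fixed SNR and a suitable cross gain.

We have not determined $\Cs{LG}$ exactly for $a<1$. We also do not know whether Theorem~\ref{thm:30} holds with the capacity in place of $\Cs{HK}$.

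\end{document}
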